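# Sharp Statistical and Computational Tradeoffs of Smoothed Dantzig-type Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing makes a regularized Dantzig-type estimator cheaper to compute, at the price of some bias. Zhao, Li, Xu and Liu give an error bound of order $\Psi\max\{\lambda,\mu\}$, where $\lambda$ is the noise level, $\mu$ the smoothing parameter, and $\Psi^2$ the sparsity or rank. We improve this to $\Psi\lambda+\mu/\Psi$, and to $\Psi\lambda+\sqrt{\lambda\mu}$ after retuning. The smoothing parameter can therefore be $\Psi^2$ times larger with no loss of rate. We prove a matching lower bound in Gaussian sparse regression, valid for all regularization parameters at once. The analysis also measures the noise in a smaller norm, and yields linearly convergent algorithms that allow an indefinite Hessian and an unknown noise level.

## 1 Introduction

Dantzig-type estimators recover a structured parameter $\theta^*$ by keeping both a norm $\mathcal R(\theta)$ and the dual norm $\mathcal R^*(\nabla\mathcal L(\theta))$ of a score small (Candès and Tao, 2007). For a quadratic loss $\mathcal L$, they are defined by convex programs even when $\mathcal L$ is nonconvex, as it is with missing covariates. Zhao et al. apply the smoothing of Nesterov (2005) and study the regularized Dantzig-type estimator (RDE)

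$$\tilde\theta\in\arg\min_\theta F_\mu(\theta),\qquad F_\mu(\theta)=\mathcal R^*_\mu(\nabla\mathcal L(\theta))+\tau\mathcal R(\theta),$$

where

$$\mathcal R^*_\mu(g)=\max_{\mathcal R(u)\le1}\Big\{u^\top g-\frac\mu2\|u\|_2^2\Big\}.\tag{1.1}$$

Their main result, Theorem 4.3, states that

$$\|\tilde\theta-\theta^*\|_2\lesssim\Psi\max\{\lambda,\mu\}/\kappa\quad\text{when }\ \mathcal R^*(\nabla\mathcal L(\theta^*))\le\lambda.\tag{1.2}$$

Here $\kappa$ is a restricted eigenvalue, and $\Psi=\sqrt s$ for $s$-sparse vectors. This permits $\mu\lesssim\lambda$. We determine how large $\mu$ can really be.

(a) Under their assumptions and with suitable $\tau$, the error is $O((\Psi\lambda+\mu/\Psi)/\kappa)$. If $\tau$ may depend on $\mu/\lambda$, it is $O((\Psi\lambda+\sqrt{\lambda\mu})/\kappa)$. So $\mu\asymp\Psi^2\lambda$ costs only a constant factor.

(b) These bounds are sharp. For a Gaussian sparse regression model, the error is at least of order $\sqrt{\lambda\mu}$ when $\mu\gg s\lambda$, however $\tau$ is chosen.

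(c) The larger smoothing parameter saves a factor $\Psi$ in the iteration bound of the restarted accelerated proximal gradient algorithm.

The bound (1.2) uses the uniform approximation error $\mu/2$ of (1.1). We show that the restricted eigenvalue condition also applies to the *dual* solution and forces it to be spread out. The optimal value then moves by only $O(\mu/s)$. That a dual solution governs such perturbations is classical (see Friedlander and Tseng, 2007). The bound on its size is the new ingredient.

For the $\ell_1$ norm and $\mu=0$, the RDE is the self-tuned Dantzig estimator of Gautier and Tsybakov (2013), whose rates involve $\log d$. We obtain $\log(ed/s)$ throughout the enlarged range of $\mu$. That rate is known for the Lasso (Bellec et al., 2018) and, with unknown variance, for the square-root Lasso (Derumigny, 2018). Massias et al. (2020) analyze smoothed square-root losses, and Bruer et al. (2014) trade samples for time by making the regularizer strongly convex. We know of no earlier result that improves the dependence on $\mu$ in (1.2) or bounds it from below.

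**Notations.** For a subspace or index set $S$, $v_S$ is the orthogonal projection of $v$. For a matrix, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_{1,2}$ is the sum of the Euclidean norms of the rows. Matrix parameters are treated as vectors. The letters $c,C$ denote positive absolute constants.

We state the assumptions in §2, the computational results in §3, and the statistical results in §4. §5 discusses limitations. Proofs are in §6 and the appendices.

## 2 Background

For $k>0$, which plays the role of a sparsity level, define

$$\|v\|_{[k]}=\max\{\|v\|_2,\ \mathcal R(v)/\sqrt k\},$$

$$\mathcal U=\{u:\mathcal R(u)\le1,\ \|u\|_2\le k^{-1/2}\},\qquad \mathcal D(g)=\max_{u\in\mathcal U}u^\top g.$$

The localized dual norm $\mathcal D$ satisfies

$$\mathcal D(g)\le\mathcal R^*(g),\qquad v^\top g\le\sqrt k\,\|v\|_{[k]}\,\mathcal D(g).\tag{2.1}$$

From now on, $\lambda>0$ is any number with $\mathcal D(\nabla\mathcal L(\theta^*))\le\lambda$. Every $\lambda$ allowed in (1.2) qualifies.

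**Assumption 2.1.** $\mathcal R$ is a norm on $\mathbb R^d$, and $\nabla\mathcal L(\theta)=H\theta-b$. The Hessian $H$ is symmetric but may be indefinite.

**Assumption 2.2.** There are $\kappa,k>0$ and $\beta\in(0,1)$ such that $v^\top Hv\ge\kappa\|v\|_{[k]}^2$ whenever

$$\mathcal R(v)\le\sqrt k\|v\|_2\quad\text{or}\quad\mathcal R(\theta^*+v)-\mathcal R(\theta^*)\le\beta\mathcal R(v).\tag{2.2}$$

Assumption 2.2 follows from the usual conditions. Recall that $\mathcal R$ is decomposable over orthogonal subspaces $(S,N)$ if $\mathcal R(\theta+v)=\mathcal R(\theta)+\mathcal R(v)$ for $\theta\in S$ and $v\in N$ (Negahban et al., 2012).

**Lemma 2.3.** Let $\mathcal R$ be decomposable over $(S,N)$, with $\theta^*\in S\ne\{0\}$ and $\mathcal R(v)\le\Psi\|v\|_2$ on $N^\perp$.

(i) If $v^\top Hv\ge\kappa\|v\|_2^2$ whenever $\mathcal R(v)\le3\Psi\|v\|_2$, then Assumption 2.2 holds with $k=9\Psi^2$ and $\beta=1/3$.

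(ii) Let $\kappa_0,\gamma>0$, and suppose $v^\top Hv\ge\kappa_0\|v\|_2^2$ whenever $\mathcal R(v_N)\le(1+\gamma)\mathcal R(v_{N^\perp})$. Then Assumption 2.2 holds with

$$\beta=\frac{\gamma}{6+3\gamma},\qquad\kappa=\frac{\beta^2\kappa_0}2,\qquad k\le\frac{9\Psi^2\kappa}{\kappa_0}\le\Psi^2,$$

for some $k$ that does not depend on $b$. Moreover, $v^\top Hv\ge-\beta^{-2}\kappa\mathcal R(v)^2/k$ for all $v$.

The hypothesis of (ii) is exactly the restricted eigenvalue condition of Zhao et al. The proof is in Appendix A.

**Example 2.4** (Sparse Regression). Let $Y=X\Theta^*+W$, where $X\in\mathbb R^{n\times d}$, the matrix $\Theta^*\in\mathbb R^{d\times m}$ has at most $s$ nonzero rows, and $W$ has independent $N(0,\sigma^2)$ entries. Take $\mathcal L(\Theta)=\|Y-X\Theta\|_F^2/(2n)$ and $\mathcal R=\|\cdot\|_{1,2}$, so that $\Psi=\sqrt s$. The case $m=1$ is sparse linear regression with the $\ell_1$ norm.

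**Example 2.5** (Missing or Noisy Covariates). The indefinite surrogate Gram matrices of Loh and Wainwright (2012) satisfy, with high probability, bounds of the form

$$\alpha_1\|v\|_2^2-\alpha_0\|v\|_1^2\le v^\top Hv\le\alpha_2\|v\|_2^2+\alpha_0\|v\|_1^2.$$

If $\theta^*$ is $s$-sparse and $18s\alpha_0\le\alpha_1$, Lemma 2.3(i) applies with $\kappa=\alpha_1/2$ and $k=9s$.

## 3 Smoothing and Accelerated Algorithms

### 3.1 Smoothed Approximation

The next lemma replaces the uniform approximation bound.

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, for $0<\tau\le\kappa/k$ and $\mu\ge0$,

$$\min F_0-\frac{\mu}{2k}\le\min F_\mu\le\min F_0=\min_\theta\big\{\mathcal D(\nabla\mathcal L(\theta))+\tau\mathcal R(\theta)\big\}.$$

### 3.2 Continuation Algorithm

For $\mu>0$, the first term of $F_\mu$ has a $\|H\|_2^2/\mu$-Lipschitz gradient (Nesterov, 2005). Hence $T$ steps of the accelerated proximal gradient algorithm, started at $x$, return $x'$ with

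$$F_\mu(x')-\min F_\mu\le\frac{2\|H\|_2^2\|x-\tilde\theta\|_2^2}{\mu T^2}\tag{3.1}$$

for any minimizer $\tilde\theta$ (Beck and Teboulle, 2009, Theorem 4.4). We combine this with continuation in $\mu$, as in Becker et al. (2011).

**Algorithm 1.** Given $r_0\ge\|\theta^*\|_{[k]}$ with $r_0>0$, set $\theta^{(0)}=0$, $\tau=\kappa/(2k)$ and $r_j=2^{-j}r_0$. For $j=0,1,\dots$:

1. Set $\mu_j=\beta\kappa\sqrt k\,r_j/8$. Run $\lceil15\|H\|_2/(\beta\kappa)\rceil$ accelerated steps on $F_{\mu_j}$ from $\theta^{(j)}$, obtaining $\theta'$.
2. If $\|\theta'-\theta^{(j)}\|_{[k]}\le3r_j/2$, set $\theta^{(j+1)}=\theta'$. Otherwise set $\theta^{(j+1)}=\theta^{(j)}$.

### 3.3 Convergence Analysis

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for every $j\ge0$,

$$\|\theta^{(j)}-\theta^*\|_{[k]}\le\max\Big\{2^{-j}r_0,\ \frac{128\sqrt k\,\lambda}{\beta\kappa}\Big\}.$$

The algorithm does not use $\lambda$. Linear convergence by restarting is known for sharp problems (Roulet et al., 2020; Adcock et al., 2023; Ding and Wang, 2023). The gain here is in the length of a stage. The uniform approximation bound would require $\mu_j$ to be $k$ times smaller, and so $\sqrt k$ times as many steps.

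If only products with $H$ are counted, the localized criterion of Lemma 3.1 allows a further saving.

**Theorem 3.3.** Suppose in addition that, for some $L>0$ and $B\ge1$,

$$-B\kappa\mathcal R(v)^2/k\le v^\top Hv\le L\|v\|_2^2+B\kappa\mathcal R(v)^2/k\quad\text{for all }v.\tag{3.2}$$

Then Step 1 can be replaced by a routine using $C_{\beta,B}(1+\sqrt{L/\kappa})$ products with $H$, so that Theorem 3.2 holds with $C_{\beta,B}$ in place of $128/\beta$. The constant $C_{\beta,B}$ depends only on $\beta$ and $B$.

The routine and proof are in Appendix C. Under Lemma 2.3(ii), condition (3.2) is automatic with $L=\|H\|_2$ and $B=\beta^{-2}$. In Example 2.5 it holds with $L=\alpha_2$ and $B=1$. There the count is of order $\sqrt{\alpha_2/\alpha_1}$ per halving of the error, whereas the unaccelerated gradient steps of Loh and Wainwright (2012) can need order $\alpha_2/\alpha_1$.

## 4 Statistical Properties

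Our main result is deterministic and covers inexact solutions.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $\mu\ge0$ and $0<\tau\le\kappa/(2k)$. Every $\tilde\theta$ with $F_\mu(\tilde\theta)\le\min F_\mu+\epsilon$ satisfies

$$\|\tilde\theta-\theta^*\|_{[k]}\le\frac1\beta\Big(\frac{2\lambda+\epsilon}{\tau\sqrt k}+\frac{2\mu\tau\sqrt k}{\kappa^2}\Big).\tag{4.1}$$

In particular, $\tau=\kappa/(2k)$ gives

$$\|\tilde\theta-\theta^*\|_{[k]}\le\frac{1}{\beta\kappa}\Big(4\sqrt k\,\lambda+2\sqrt k\,\epsilon+\frac{\mu}{\sqrt k}\Big).\tag{4.2}$$

For $\epsilon=0$, the choice $\tau=\kappa\min\{1/(2k),\sqrt{\lambda/(\mu k)}\}$ gives

$$\|\tilde\theta-\theta^*\|_{[k]}\le\frac4{\beta\kappa}\big(\sqrt k\,\lambda+\sqrt{\lambda\mu}\big).\tag{4.3}$$

The following corollary is the direct improvement of (1.2).

**Corollary 4.2.** Suppose Assumption 2.1 and the hypotheses of Lemma 2.3(ii) hold. Take $\tau=\kappa/(2\sqrt k\,\Psi)$, which depends on neither $\lambda$ nor $\mu$. Then every minimizer of $F_\mu$ satisfies

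$$\|\tilde\theta-\theta^*\|_2\le\frac{C_\gamma}{\kappa_0}\Big(\Psi\lambda+\frac\mu\Psi\Big),\qquad\mathcal R(\tilde\theta-\theta^*)\le\frac{C_\gamma}{\kappa_0}(\Psi^2\lambda+\mu),$$

where $C_\gamma$ depends only on $\gamma$. The second bound also holds for $\tau=\kappa_0/(18\Psi^2)$. With $\tau$ as in (4.3), the Euclidean error is at most $C_\gamma(\Psi\lambda+\sqrt{\lambda\mu})/\kappa_0$.

The admissible $\mu$ is thus multiplied by $s$ in sparse regression, regression with missing data, and precision matrix estimation. In reduced rank regression it is multiplied by the rank.

**Remark 4.3.** Our $\tau$ differs from that of Zhao et al. for a reason. Their proof uses $\tau=3\kappa_0/((2+\gamma)(5\gamma+3)\Psi^2)$, although their statement prints $\Psi$ for $\Psi^2$. The Euclidean bound can fail at this value.

Take the $\ell_1$ norm, $d=s+1$, $S$ the span of the first $s$ coordinates, and $H=\mathrm{diag}(5sI_s,1/(4s))$. Their condition holds with $\gamma=\kappa_0=1$, so $\tau=1/(8s)$. Let $\theta^*=0$, $b=\lambda e_d$ and $\mu=\lambda$. Then $\tilde\theta=2s\lambda e_d$ is a minimizer, with dual vector $u=-e_d/2$. Its error exceeds their bound $12\sqrt s\lambda$ once $s>36$. Tuning through $k$ removes this difficulty.

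### 4.1 Sparse Linear and Multivariate Regression

**Corollary 4.4.** In Example 2.4, suppose that $\|X_{*j}\|_2\le\sqrt n$ for all $j$, and that $\|X\Delta\|_F^2\ge n\kappa\|\Delta\|_F^2$ whenever $\|\Delta\|_{1,2}\le3\sqrt s\|\Delta\|_F$. Set

$$\lambda_0=\sigma\sqrt{\frac{m+\log(d/s)}n},\qquad\tau=\kappa\min\Big\{\frac1{18s},\sqrt{\frac{\lambda_0}{9\mu s}}\Big\}.$$

Then, for every $\mu\ge0$,

$$\mathbb E\|\tilde\Theta-\Theta^*\|_F^2\le C(s\lambda_0^2+\mu\lambda_0)/\kappa^2.$$

For all $\mu\le36s\lambda_0$, the tuning does not involve $\sigma$. For fixed $\kappa$, the risk then has the minimax order $\sigma^2s(m+\log(d/s))/n$ (Lounici et al., 2011). Both corollaries are proved in Appendix B.

### 4.2 A Matching Lower Bound

Both terms of (4.1) are necessary, already for a fixed design with Gaussian noise.

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following property. Let $s\ge2$, $\omega\ge C$, $d\ge(\omega s)^C$ and $n\ge\omega s\log d$, and put $\lambda_1=\sigma\sqrt{2\log d/n}$. There exist $X$ and $\theta^*$ satisfying the hypotheses of Corollary 4.4, with $m=1$ and $\kappa=1/256$, for which the following event has probability at least $0.99$.

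For all $\mu\ge0$ and $\tau>0$ such that

$$\max\Big\{\frac{\lambda_1}{\tau\sqrt s},\ \mu\tau\sqrt s\Big\}\ge\omega\sqrt s\,\lambda_1,\tag{4.4}$$

every minimizer of $F_\mu$ satisfies

$$\|\tilde\theta-\theta^*\|_2\ge c\,\omega\sqrt s\,\lambda_1,\qquad\|\tilde\theta-\theta^*\|_1\ge c\,\omega s\lambda_1.$$

The two terms in (4.4) have product $\lambda_1\mu$. So at $\mu=\omega^2s\lambda_1$, condition (4.4) holds for every $\tau$. The error is then at least $c\sqrt{\lambda_1\mu}$, even if $\tau$ is chosen with knowledge of the data and of $\theta^*$.

Here $\lambda_1\asymp\lambda_0$. In this range of dimensions, the worst-case error of the best-tuned RDE therefore has order

$$\sqrt s\,\lambda_0+\sqrt{\lambda_0\mu},$$

and the minimax rate is kept exactly when $\mu=O(s\lambda_0)$.

## 5 Discussion

The results locate the largest harmless smoothing parameter up to constants. The lower bound is a worst-case statement, and particular designs may tolerate more smoothing. Its constants, and those of Theorem 3.3, are large and have not been optimized. As in earlier work, the tuning depends on curvature and sparsity parameters, here $\kappa$ and $k$. We do not address adaptation to them.

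## 6 Proofs of the Main Results

### 6.1 Proof of Lemma 3.1

Each $F_\mu$ is continuous and at least $\tau\mathcal R$, so minimizers exist. Let $\hat\theta$ minimize $F_0$. The optimality condition gives a vector $u$ with

$$\mathcal R(u)\le1,\qquad u^\top\nabla\mathcal L(\hat\theta)=\mathcal R^*(\nabla\mathcal L(\hat\theta)),\qquad-Hu\in\tau\,\partial\mathcal R(\hat\theta).$$

By the last relation, $\hat\theta$ also minimizes $u^\top\nabla\mathcal L(\theta)+\tau\mathcal R(\theta)$. Hence

$$u^\top\nabla\mathcal L(\theta)+\tau\mathcal R(\theta)\ge\min F_0\quad\text{for all }\theta.\tag{6.1}$$

We claim that $u\in\mathcal U$. Otherwise $\|u\|_2>k^{-1/2}\ge\mathcal R(u)/\sqrt k$, so Assumption 2.2 applies to $u$. Since $\mathcal R^*(Hu)\le\tau$,

$$\kappa/k<\kappa\|u\|_2^2\le u^\top Hu\le\mathcal R(u)\mathcal R^*(Hu)\le\tau,$$

which contradicts $\tau\le\kappa/k$.

It follows that, for every $g$,

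$$u^\top g\le\mathcal D(g)\le\mathcal R^*(g),\qquad u^\top g-\frac\mu{2k}\le\mathcal R_\mu^*(g)\le\mathcal R^*(g).$$

Combining these with (6.1) proves the lemma. ∎

### 6.2 Proof of Theorem 4.1

We first prove an inequality of robust null space type (cf. Foucart and Rauhut, 2013, Chapter 4; Ding and Wang, 2023). For every $\theta$,

$$\beta\sqrt k\,\|\theta-\theta^*\|_{[k]}\le\mathcal R(\theta)-\mathcal R(\theta^*)+\frac{2k}\kappa\big(\mathcal D(\nabla\mathcal L(\theta))+\lambda\big).\tag{6.2}$$

Put $\delta=\theta-\theta^*$, so that $\mathcal D(H\delta)\le\mathcal D(\nabla\mathcal L(\theta))+\lambda$.

**Case 1: $\delta$ satisfies (2.2).** Assumption 2.2 and (2.1) give $\kappa\|\delta\|_{[k]}\le\sqrt k\,\mathcal D(H\delta)$. So the last term of (6.2) is at least $2\sqrt k\|\delta\|_{[k]}$. Also $\mathcal R(\theta)-\mathcal R(\theta^*)\ge-\sqrt k\|\delta\|_{[k]}$, and (6.2) follows.

**Case 2: both conditions in (2.2) fail.** Then $\mathcal R(\theta)-\mathcal R(\theta^*)>\beta\mathcal R(\delta)=\beta\sqrt k\|\delta\|_{[k]}$, and (6.2) follows again.

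Now let $a=2\tau k/\kappa\in(0,1]$. Restricting the maximum in (1.1) to $a\,\mathcal U$ gives

$$\mathcal R_\mu^*(g)\ge a\mathcal D(g)-\frac{\mu a^2}{2k}.$$

Lemma 3.1 gives $F_\mu(\tilde\theta)\le\lambda+\tau\mathcal R(\theta^*)+\epsilon$. Therefore

$$a\mathcal D(\nabla\mathcal L(\tilde\theta))+\tau\big(\mathcal R(\tilde\theta)-\mathcal R(\theta^*)\big)\le\lambda+\epsilon+\frac{\mu a^2}{2k}.$$

Multiplying (6.2) by $\tau$ and inserting this bound yields

$$\tau\beta\sqrt k\,\|\tilde\theta-\theta^*\|_{[k]}\le(1+a)\lambda+\epsilon+\frac{2\mu\tau^2k}{\kappa^2}.$$

This proves (4.1) and (4.2).

For (4.3), suppose first that $\mu\le4k\lambda$. Then $\tau=\kappa/(2k)$ and $\mu/\sqrt k\le2\sqrt{\lambda\mu}$, so (4.2) suffices. Otherwise both terms in the parentheses of (4.1) equal $2\sqrt{\lambda\mu}/\kappa$. ∎

### 6.3 Proof of Theorem 3.2

Let $\varrho=32\sqrt k\lambda/(\beta\kappa)$. Suppose $\|\theta^{(j)}-\theta^*\|_{[k]}\le r_j$ and $r_j\ge\varrho$. By (4.2), a minimizer of $F_{\mu_j}$ lies within $r_j/4$ of $\theta^*$, hence within $5r_j/4$ of $\theta^{(j)}$. By (3.1), the optimization error of $\theta'$ is at most

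$$\epsilon=\frac{25\|H\|_2^2r_j}{\beta\kappa\sqrt k\,T^2}\le\frac{\beta\kappa r_j}{9\sqrt k}.$$

Applying (4.2) again gives $\|\theta'-\theta^*\|_{[k]}\le r_j/4+2r_j/9\le r_j/2$. In particular, $\theta'$ is accepted.

Let $J$ be the first index with $r_J<\varrho$. By induction, the error is at most $r_j$ for $j\le J$. For $j>J$, Step 2 bounds it by $r_J+\sum_{i\ge J}3r_i/2=4r_J<4\varrho$. ∎

### 6.4 Proof of Theorem 4.5

The design has two signal blocks. The first is shrunk too much when $\mu\tau$ is large. The second is biased when $\tau$ is small, because the estimator fits noise with spurious columns correlated with that block.

Multiplying $\theta^*$, the noise and $\mu$ by a common positive factor multiplies the minimizers by that factor. So assume $\sigma^2=n$, and put

$$t=\lambda_1=\sqrt{2\log d},\qquad h=\lfloor s/2\rfloor,\qquad p=\lfloor\omega st^2/12\rfloor,$$

$$\varepsilon=1/200,\qquad\eta=\varepsilon/10,\qquad K=\lceil d^\eta\rceil.$$

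We have $h\ge s/3$. For large $C$, also $p\ge\omega st^2/13$, $2h+p\le n$ and $K\ge(\omega s)^3$. Moreover, $p/K\to0$ uniformly as $C\to\infty$.

**Step 1: The model.** Split the coordinates into sets $I,J,E$ of sizes $h,h,d-2h$. Let $G\in\mathbb R^{p\times|E|}$ have independent standard normal entries. Set $X=\sqrt nZ$, where

$$Z=\begin{pmatrix}I_h&0&0\\0&I_h&(\varepsilon/h)\mathbf 1\mathbf 1^\top\\0&0&G/(2\sqrt p)\end{pmatrix}$$

is padded with zero rows. Let $\theta^*_j=M:=\omega st$ on $I\cup J$, and $\theta^*_E=0$. Then

$$\nabla\mathcal L(\theta)=Z^\top\big(Z(\theta-\theta^*)-\zeta\big),\qquad\zeta\sim N(0,I_n).$$

Write $\zeta_I,\zeta_J,\zeta_0$ for the first three blocks of $\zeta$. Put $e=\zeta_0/\|\zeta_0\|_2$ and $g=G^\top e$. Given $\zeta$, the vector $g$ is standard normal and independent of $(I_p-ee^\top)G$.

**Step 2: A good event.** Consider the following conditions.

(a) All columns of $G$ have squared norm at most $3p$, and for all $v$,
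$$\|Gv\|_2/\sqrt p\ge\tfrac14\|v\|_2-9\sqrt{\log d/p}\,\|v\|_1.$$

(b) $\|\zeta_I\|_1,\|\zeta_J\|_1\le ht$, and $\sqrt p/2\le\|\zeta_0\|_2\le2\sqrt p$.

(c) $\|g\|_\infty\le t$, and for each sign at least $K$ indices satisfy $\pm g_j\ge(1-\eta)t$.

The failure probabilities tend to zero uniformly as $C\to\infty$. For (a), use a chi-squared tail bound for the columns. Theorem 1 of Raskutti et al. (2010) gives the displayed inequality with probability at least $1-c_1e^{-c_2p}$, for absolute $c_1,c_2>0$. For (b), use the Markov and Chebyshev inequalities. For (c), a union bound gives $\mathbb P(\|g\|_\infty>t)=O(1/t)$. Each of the two counts is binomial, with mean at least of order $d^{2\eta-\eta^2}/t\gg K$.

On (c), let $E^\pm$ consist of the first $K$ such indices. Let $v^\pm$ be the orthogonal projection of $\mathbf 1_{E^\pm}/K$ onto the space of vectors supported on $E^\pm$ and annihilated by $(I_p-ee^\top)G$.

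Given $(\zeta,g)$, this space is uniformly distributed with codimension $p-1$ in $\mathbb R^{E^\pm}$. So the conditional mean of $\|v^\pm-\mathbf 1_{E^\pm}/K\|_1^2$ is at most $K\cdot(p-1)/K^2\le p/K$. With conditional probability tending to one, therefore,

(d) $\|v^\pm-\mathbf 1_{E^\pm}/K\|_1\le\eta$.

For large $C$, conditions (a)–(d) hold jointly with probability at least $0.99$. By Fubini's theorem we can fix $G$, necessarily satisfying (a), so that they hold with probability at least $0.99$ over $\zeta$. We work on this event, where

$$Gv^\pm=(g^\top v^\pm)e,\qquad\pm g^\top v^\pm\ge(1-2\eta)t,\tag{6.3}$$

$$|\mathbf 1^\top v^\pm-1|\le\eta,\qquad\|v^\pm\|_1\le1+\eta,\qquad\|v^\pm\|_2^2\le1/K.\tag{6.4}$$

**Step 3: The design is admissible.** The columns of $Z$ have norm at most one, since $\varepsilon^2/h+3/4\le1$. By (a) and the triangle inequality,

$$\|Zv\|_2\ge\frac18\|v\|_2-\Big(\frac92\sqrt{\frac{\log d}p}+\frac\varepsilon{\sqrt h}\Big)\|v\|_1.$$

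If $\|v\|_1\le3\sqrt s\|v\|_2$, the right side is at least $(1/8-36/\sqrt\omega-6\varepsilon)\|v\|_2\ge\|v\|_2/16$.

**Step 4: The case $\mu\tau\ge\omega t$.** Let $\delta=\tilde\theta-\theta^*$. The maximizer $u$ in (1.1) is the projection of $\nabla\mathcal L(\tilde\theta)/\mu$ onto the $\ell_1$ ball. Hence $\mu|u_j|\le|\nabla_j\mathcal L(\tilde\theta)|$ for all $j$.

For $j\in I$, we have $\nabla_j\mathcal L(\tilde\theta)=\delta_j-\zeta_j$ and $(Hu)_j=u_j$. If $\tilde\theta_j\ne0$, optimality gives $|u_j|=\tau$, so $|\delta_j-\zeta_j|\ge\omega t$. If $\tilde\theta_j=0$, then $|\delta_j-\zeta_j|\ge M-ht\ge\omega t$. Summing over $I$,

$$\|\delta_I\|_1\ge h(\omega-1)t\ge\omega st/6.\tag{6.5}$$

**Step 5: The case $\mu\tau<\omega t$.** Now (4.4) forces $\tau\le1/(\omega s)$. Put $\ell=2\sqrt p\|\zeta_0\|_2/t$. By (b), $\omega st/13\le\ell\le\omega st/3$.

We bound $\min F_\mu$ from above with a point that fits the noise. Let $\alpha=\ell t/(g^\top v^+)\le\ell/(1-2\eta)$, and define

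$$\theta^\circ=\theta^*+\Big(\zeta_I,\ \ \zeta_J-\frac{\varepsilon\alpha\,\mathbf 1^\top v^+}{h}\mathbf 1,\ \ \alpha v^+\Big).$$

By (6.3), $\nabla\mathcal L(\theta^\circ)=0$. The choice of $M$ makes $\theta^\circ$ nonnegative on $I\cup J$. By (6.4),

$$\begin{aligned}\frac{F_\mu(\theta^\circ)}\tau=\|\theta^\circ\|_1&\le2hM+2ht+\frac{1+\eta-\varepsilon(1-\eta)}{1-2\eta}\,\ell\\&\le2hM+2ht+(1-\varepsilon/2)\ell.\end{aligned}\tag{6.6}$$

We bound $F_\mu$ from below with a widely spread dual vector. Let

$$v=\frac{v^+}{\mathbf 1^\top v^+}-\frac{v^-}{\mathbf 1^\top v^-},\qquad u=-\frac{4p\tau}{t\,g^\top v}\,(0,0,v).$$

By (6.3) and (6.4), $\mathbf 1^\top v=0$, $g^\top v\ge t$, $\|v\|_1\le3$ and $\|v\|_2^2\le3/K$. Consequently

$$\|u\|_1\le\tau\omega s\le1,\qquad\frac\mu2\|u\|_2^2\le\frac{\tau\omega t(\omega s)^2}{6K}\le\tau t,\qquad Zu=\Big(0,0,-\frac{2\tau\sqrt p}{t}e\Big).$$

Thus $u^\top\nabla\mathcal L(\theta)=\tau\ell-\tau g^\top\theta_E/t\ge\tau\ell-\tau\|\theta_E\|_1$ for every $\theta$. Using this $u$ in (1.1) gives

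$$F_\mu(\tilde\theta)/\tau\ge\ell-t+\|\tilde\theta_{I\cup J}\|_1.\tag{6.7}$$

Since $F_\mu(\tilde\theta)\le F_\mu(\theta^\circ)$, inequalities (6.6) and (6.7) imply, for large $C$,

$$\|\delta_{I\cup J}\|_1\ge2hM-\|\tilde\theta_{I\cup J}\|_1\ge\frac{\varepsilon\ell}2-(2h+1)t\ge\frac{\varepsilon\omega st}{52}.\tag{6.8}$$

Finally, $\|\delta\|_2\ge\|\delta_{I\cup J}\|_1/\sqrt s$. So (6.5) and (6.8) prove both bounds. ∎

## A Proof of Lemma 2.3

Define $P(v)=\inf_{\theta\in S}\{\mathcal R(\theta+v)-\mathcal R(\theta)\}$. This function is positively homogeneous, satisfies $|P(v)-P(w)|\le\mathcal R(v-w)$, and equals $-\mathcal R$ on $S$. Decomposability gives

$$\mathcal R(\theta^*+v)-\mathcal R(\theta^*)\ge P(v)\ge\mathcal R(v_N)-\mathcal R(v_{N^\perp})\ge\mathcal R(v)-2\Psi\|v\|_2.\tag{A.1}$$

(i) With $\beta=1/3$ and $k=9\Psi^2$, (A.1) shows that the second condition in (2.2) implies the first. Under the first, $\|v\|_{[k]}=\|v\|_2$.

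(ii) Note that $\beta<1/3$ and $(1+3\beta)/(1-3\beta)=1+\gamma$. By (A.1) and the triangle inequality, $P(v)\le3\beta\mathcal R(v)$ implies $\mathcal R(v_N)\le(1+\gamma)\mathcal R(v_{N^\perp})$, and hence $v^\top Hv\ge\kappa_0\|v\|_2^2$.

Let $w$ minimize $w^\top Hw$ over the nonempty compact set $\{\mathcal R(w)=1,\ P(w)\le\beta\}$, and call the minimum $\nu$. By (A.1), $\|w\|_2\ge1/(3\Psi)$, so $\nu\ge\kappa_0/(9\Psi^2)$. Set $k=\kappa/\nu$, which obeys the stated bound.

If $\mathcal R(v)=\beta$, then

$$P(w\pm v)\le2\beta\le3\beta(1-\beta)\le3\beta\mathcal R(w\pm v).$$

Averaging the eigenvalue inequalities for $w+v$ and $w-v$ gives $\nu+v^\top Hv\ge\kappa_0\|v\|_2^2$. By homogeneity, for all $v$,

$$v^\top Hv\ge\kappa_0\|v\|_2^2-\frac{\nu}{\beta^2}\mathcal R(v)^2=\kappa_0\|v\|_2^2-\frac{\kappa_0}{2k}\mathcal R(v)^2.$$

This proves the last claim of the lemma. Under the first condition in (2.2), it also gives $v^\top Hv\ge\kappa_0\|v\|_2^2/2\ge\kappa\|v\|_{[k]}^2$. If only the second holds, then $P(v)\le\beta\mathcal R(v)$, so $v^\top Hv\ge\nu\mathcal R(v)^2=\kappa\|v\|_{[k]}^2$. ∎

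## B Proofs of Corollaries 4.2 and 4.4

*Corollary 4.2.* By Lemma 2.3(ii), both $\kappa/(2\sqrt k\Psi)$ and $\kappa_0/(18\Psi^2)$ are at most $\kappa/(2k)$. With the first value, (4.1) gives

$$\|\tilde\theta-\theta^*\|_{[k]}\le\frac{4\Psi\lambda+\mu/\Psi}{\beta\kappa},$$

and $k\le\Psi^2$ yields both bounds. With the second value, multiply (4.1) by $\sqrt k$ and use $k\le\Psi^2$. The last claim follows from (4.3). ∎

*Corollary 4.4.* Lemma 2.3(i) gives $k=9s$ and $\beta=1/3$. Let $\xi=-X^\top W/n$. Splitting each row at Euclidean length $t$ shows that

$$\mathcal D(\xi)\le t+k^{-1/2}\Big(\sum_j(\|\xi_{j*}\|_2-t)_+^2\Big)^{1/2}.$$

Gaussian concentration gives $\mathbb P\big(\sqrt n\|\xi_{j*}\|_2/\sigma>\sqrt m+x\big)\le e^{-x^2/2}$. Take $t=\sigma(\sqrt m+\sqrt{2\log(d/s)})/\sqrt n$. Integrating the tail, each summand has mean at most $2\sigma^2s/(nd)$. Hence $\mathbb E\,\mathcal D(\xi)^2\le7\lambda_0^2$.

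Apply (4.1) with $\lambda=\max\{\lambda_0,\mathcal D(\xi)\}$. Its right side is at most $\lambda/\lambda_0$ times its value at $\lambda_0$, which is bounded as in (4.3). Squaring and taking expectations finishes the proof. ∎

## C Proof of Theorem 3.3

We run the accelerated iteration of Auslender and Teboulle (2006) on $\mathcal L$ for several guesses of $\mathcal R(\theta^*)$. For acceleration under other relaxations of convexity, see Hinder et al. (2020) and Martínez-Rubio (2025).

**The routine.** Write $c=\theta^{(j)}$ and $r=r_j$. Set

$$\eta=\frac{\beta^3}{80B},\qquad T=\Big\lceil\max\Big\{\sqrt{\frac{128L}{\kappa\eta\beta}},\ \frac{1024B}{\eta\beta}\Big\}\Big\rceil,\qquad A_t=\frac{t(t+1)}2.$$

For each integer $i$ with $|i|\le1/\eta+2$, let $\rho=\mathcal R(c)+i\eta\sqrt k\,r$ and

$$Q=\{x:\mathcal R(x)\le\rho,\ \|x-c\|_{[k]}\le2r\}.$$

If $Q$ is nonempty, let $\Pi_Q$ be the Euclidean projection onto it. Start at $x_0=z_0=\Pi_Q(c)$, and for $t=1,\dots,T$ compute

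$$y_t=\frac{A_{t-1}x_{t-1}+tz_{t-1}}{A_t},\quad z_t=\Pi_Q\Big(z_{t-1}-\frac t{2L}\nabla\mathcal L(y_t)\Big),\quad x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t}.$$

This gives a candidate $\bar y=\sum_tty_t/A_T\in Q$. Return the candidate $\theta'$ with the smallest value of $\mathcal D(\nabla\mathcal L(\cdot))+\tau\mathcal R(\cdot)$. Neither $\Pi_Q$ nor $\mathcal D$ involves $H$, so at most $(2/\eta+5)(T+1)$ products are used.

**Analysis.** Suppose $\|c-\theta^*\|_{[k]}\le r$. Then some $i$ has $\eta\sqrt k\,r\le\rho-\mathcal R(\theta^*)\le2\eta\sqrt k\,r$. Fix this $i$, so that $Q\supseteq\theta^*+\eta\sqrt k\,r\,\mathcal U$.

Write $q(v)=v^\top Hv$. For $x\in Q$, either $x-\theta^*$ satisfies (2.2), or $\mathcal R(x-\theta^*)\le2\eta\sqrt k\,r/\beta$. In both cases

$$q(x-\theta^*)\ge-4B\kappa\eta^2r^2/\beta^2.\tag{C.1}$$

Let $\ell_t(x)=\mathcal L(x)-q(x-y_t)/2$ be the linearization of $\mathcal L$ at $y_t$. Direct expansion gives

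$$A_t\mathcal L(x_t)=A_{t-1}\mathcal L(x_{t-1})+t\ell_t(z_t)+\frac{t^2}{2A_t}q(z_t-z_{t-1})-\frac{A_{t-1}t^2}{2A_t^2}q(x_{t-1}-z_{t-1}).$$

Both fractions lie in $[0,1]$, and $Q$ has diameter at most $4r$ in $\|\cdot\|_{[k]}$. By (3.2), the last two terms total at most $L\|z_t-z_{t-1}\|_2^2+32B\kappa r^2$. For $x\in Q$, the projection step gives

$$t\ell_t(z_t)+L\|z_t-z_{t-1}\|_2^2\le t\ell_t(x)+L\|x-z_{t-1}\|_2^2-L\|x-z_t\|_2^2.$$

Sum over $t$, use $\|x-z_0\|_2\le2r$, and put $\bar\ell=\sum_tt\ell_t/A_T$. This yields

$$\mathcal L(x_T)\le\bar\ell(x)+8Lr^2/T^2+64B\kappa r^2/T\qquad(x\in Q).\tag{C.2}$$

By (C.1) and (2.1),

$$\bar\ell(\theta^*)\le\mathcal L(\theta^*)+\frac{2B\kappa\eta^2r^2}{\beta^2},\qquad\mathcal L(x_T)\ge\mathcal L(\theta^*)-3r\sqrt k\lambda-\frac{2B\kappa\eta^2r^2}{\beta^2}.$$

The affine function $\bar\ell$ has gradient $\nabla\mathcal L(\bar y)$. Minimizing (C.2) over $\theta^*+\eta\sqrt k\,r\,\mathcal U$ therefore gives

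$$\sqrt k\,\mathcal D(\nabla\mathcal L(\bar y))\le\frac{3\sqrt k\lambda}\eta+\kappa r\Big(\frac{4B\eta}{\beta^2}+\frac{8L}{\kappa\eta T^2}+\frac{64B}{\eta T}\Big).$$

By the selection rule, the right side of (6.2) is no larger at $\theta'$ than at $\bar y$. Hence

$$\begin{aligned}\beta\|\theta'-\theta^*\|_{[k]}&\le\frac{8\sqrt k\lambda}{\eta\kappa}+r\Big(\frac{10B\eta}{\beta^2}+\frac{16L}{\kappa\eta T^2}+\frac{128B}{\eta T}\Big)\\&\le\frac{8\sqrt k\lambda}{\eta\kappa}+\frac{3\beta r}8.\end{aligned}$$

So the error is at most $r/2$ whenever $r\ge\varrho:=64\sqrt k\lambda/(\eta\beta\kappa)$. The last paragraph of §6.3, with this $\varrho$, completes the proof. ∎

## References

Adcock, B., Colbrook, M. J. and Neyra-Nesterenko, M. (2023). Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.

Auslender, A. and Teboulle, M. (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16.

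Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Becker, S., Bobin, J. and Candès, E. (2011). NESTA: a fast and accurate first-order method for sparse recovery. *SIAM J. Imaging Sci.* 4.

Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

Bruer, J., Tropp, J., Cevher, V. and Becker, S. (2014). Time–data tradeoffs by aggressive smoothing. *NIPS*.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Derumigny, A. (2018). Improved bounds for square-root Lasso and square-root Slope. *Electron. J. Stat.* 12.

Ding, L. and Wang, A. L. (2023). Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873.

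Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Friedlander, M. and Tseng, P. (2007). Exact regularization of convex programs. *SIAM J. Optim.* 18.

Gautier, E. and Tsybakov, A. (2013). Pivotal estimation in high-dimensional regression via linear programming. arXiv:1303.7092.

Hinder, O., Sidford, A. and Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.

Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Martínez-Rubio, D. (2025). Smooth quasar-convex optimization with constraints. arXiv:2510.01943.

Massias, M., Bertrand, Q., Gramfort, A. and Salmon, J. (2020). Support recovery and sup-norm convergence rates for sparse pivotal estimation. arXiv:2001.05401.

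Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.

Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Roulet, V., Boumal, N. and d'Aspremont, A. (2020). Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference* 9.

Zhao, T., Li, X., Xu, Y. and Liu, H. Statistical and computational tradeoffs of regularized Dantzig-type estimator. Manuscript.
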